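# Finite integration of Fenchel subdifferentials and convex approximation on sets of given dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, how many subgradients are needed in the worst case to describe a Lipschitz convex function within $\varepsilon$ on a bounded subset of $\mathbb R^d$ with covering numbers $O(r^{-s})$. The answer is $\varepsilon^{-\gamma}$, where $\gamma=\gamma(s,d)$ is given by an explicit linear recursion. The same worst-case order holds for the metric entropy of bounded Lipschitz convex functions on such a set, and for the number of vertices needed to approximate the convex hull of such a set in $\mathbb R^{d+1}$. For curves of bounded length, $\gamma=1-2^{-d}$. Suppose that the contact set of an epi-pointed function, over a ball of slopes interior to the domain of its conjugate, is such a set. Then Rockafellar's formula recovers the function on this set, and the conjugate on the ball, from $O(\varepsilon^{-\max\{1,\gamma\}})$ subgradients, with an extra squared logarithm if $\gamma=1$. This exponent is optimal for $s\ge1$.

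**Key words** Fenchel subdifferential, integration, epi-pointed function, polyhedral approximation, metric entropy.

**AMS subject classification** *Primary* 52A41, 52A27; *Secondary* 41A46, 47H05.

**Abbreviated title** Finite integration of subdifferentials

## 1 Introduction

By *finite integration* we mean the approximate reconstruction of a function, or of its conjugate, from finitely many elements of its Fenchel subdifferential.

Rockafellar [15] recovered every proper lower semicontinuous (lsc) convex function from its whole subdifferential by summing along chains. For a nonconvex function $f$ on $\mathbb R^d$, the same formula gives the closed convex hull $\overline{\mathrm{co}}\,f$ if $f$ is strongly coercive [1]. Benoist and Daniilidis [3] proved this for all epi-pointed functions, and infinite-dimensional versions appear in [4] and [9]. What makes these results remarkable is that $\partial f$ may be nonempty only on a very thin *contact set*. This suggests the following question:

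$(\mathcal Q)$ How much of $\partial f$ is needed to reach accuracy $\varepsilon$, if the contact set has dimension $s$?

Behind $(\mathcal Q)$ lies a basic problem of convex approximation. By the theorems of Dudley [10] and Bronshtein and Ivanov [7], a Lipschitz convex function on a ball of $\mathbb R^d$ is approximated within $\varepsilon$ by $O(\varepsilon^{-d/2})$ affine pieces. Bronshtein [6] showed that the metric entropy of these functions has the same order. On a compact $C^2$ submanifold of dimension $s$ the exponent drops to $s/2$, because the function is semiconvex in charts. On a general set of Minkowski dimension $s$, the Lipschitz condition gives the exponent $s$. Both bounds are used, for instance, in [11]. For planar convex bodies, a related invariant, the volume entropy, is bounded in [5] in terms of the dimension of the set of extreme points. To our knowledge, the optimal exponent for general $s$ and $d$ has not been determined.

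In this paper we find it for every real $s\in(0,d]$, with upper and lower bounds that match up to constants. It is the value $\gamma(s,d)=E(d)$ of a piecewise affine function satisfying $2E(l)=s+E(l-s)$ at the nonnegative integers. In particular,

$$\gamma(s,d)=s\Big(1-\Big(\frac{s}{1+s}\Big)^{d}\Big)\quad(s\le1),\qquad\gamma(s,d)=\sum_{j=1}^d2^{-\lceil j/s\rceil}\quad(s\text{ an integer}).\tag{1}$$

For $s=d$ this is the classical exponent $d/2$. For $s<d$ it lies strictly between $s/2$ and $s$, and it tends to $s$ as $d\to\infty$. When $s$ is an integer, it is already attained on subsets of Lipschitz graphs. For example, the convex hull of a curve of length one in $\mathbb R^3$ can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-3/4})$ vertices, and $3/4$ cannot be improved.

The proof combines several known tools with a new count. We cover the set by ellipsoids comparable to Macbeath regions, as in the cap covering method [2]. They come from the Hessian of a conjugate log-Laplace transform, the construction behind the entropic barrier [8]. We count them by a change of variables, in the spirit of [10] and [12]. The new step is to sort the ellipsoids by shape into $d+1$ classes and to count each class at its own scale.

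Section 2 contains the notation, the exponent and the extremal example. Section 3 proves the main estimate and the entropy theorem. Section 4 treats $(\mathcal Q)$ and the approximation of convex hulls.

## 2 Finite convex integration

We denote by $\mathbb B$ the closed Euclidean unit ball, by $\#X$ the cardinality of $X$, and by $N(S,r)$ the least number of closed balls of radius $r$ that cover $S$. We fix $0<s\le d$. Constants $c,C>0$ depend only on $s$ and $d$ and may change from line to line. A nonempty set $S\subseteq\mathbb B$ is an *$(s,A)$-set* if

$$N(S,r)\le Ar^{-s}\qquad(0<r\le1).$$

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and lsc, with conjugate $f^*$. Put

$$D(x,y^*)=f(x)+f^*(y^*)-\langle y^*,x\rangle\ge0 .$$

We identify the Fenchel subdifferential $\partial f$ with its graph $\{D=0\}$. For $p=(x,x^*)$ and $p'=(y,y^*)$ in $\partial f$, set

$$\omega(p,p'):=\langle y^*-x^*,y-x\rangle=D(y,x^*)+D(x,y^*).\tag{2}$$

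Fix $p_0=(x_0,x_0^*)\in\partial f$ and a finite set $T\subseteq\partial f$ containing $p_0$. The convex integrals of $T$ and of its inverse are

$$f_T(x)=f(x_0)+\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\},$$

$$\varphi_T(x^*)=f^*(x_0^*)+\sup\Big\{\sum_{i=0}^{n-1}\langle x_{i+1}^*-x_i^*,x_i\rangle+\langle x^*-x_n^*,x_n\rangle\Big\}.$$

The suprema run over all $n\ge0$ and all chains $p_i=(x_i,x_i^*)\in T$ starting at $p_0$. Apart from $T$, these formulas use only the value $f(x_0)$. With $(x_{n+1},x^*_{n+1})=(x,x^*)$, telescoping gives

$$f_T(x)=f(x)-\inf\sum_{i=0}^nD(x_{i+1},x_i^*),\qquad\varphi_T(x^*)=f^*(x^*)-\inf\sum_{i=0}^nD(x_i,x_{i+1}^*)\tag{3}$$

on $\operatorname{dom}f$ and $\operatorname{dom}f^*$ respectively. In particular $f_T\le f$ and $\varphi_T\le f^*$, and $f_T$ is a maximum of at most $\#T$ affine functions.

**Definition 1** *Let $E:\mathbb R\to\mathbb R$ be the continuous function, affine on each interval $[j-1,j]$ with $j\in\mathbb Z$, such that $E(t)=t$ for $t\le0$ and*

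$$2E(l)=s+E(l-s),\qquad l=0,1,2,\dots\tag{4}$$

*We write $\kappa_j$ for its slope on $[j-1,j]$, and $\gamma=\gamma(s,d)=E(d)=\kappa_1+\dots+\kappa_d$.*

Let us check that this makes sense. Write $s=m+\theta$ with $m$ an integer and $0\le\theta<1$. Equation (4) holds for $l=0$. Taking differences, it is therefore equivalent to

$$2\kappa_l=(1-\theta)\kappa_{l-m}+\theta\kappa_{l-m-1}\quad(l\ge1),\qquad\text{where }\kappa_j=1\text{ for }j\le0 .$$

If $m=0$, this gives $\kappa_l=(s/(1+s))^l$. If $m\ge1$, it determines $\kappa_l$ recursively, with $\kappa_1=1/2$, and each difference $\kappa_l-\kappa_{l+1}$ is a nonnegative combination of earlier differences. In both cases

$$\tfrac12\ge\kappa_1\ge\kappa_2\ge\dots>0 ,$$

so $E$ is concave and strictly increasing. Formulas (1) follow. By (4), we have $s/2<\gamma<s$ when $s<d$, and $E(l)\to s$ as $l\to\infty$.

Our lower bounds come from a grid whose coordinates live at different scales.

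**Example 2** *For $0<h<1$, let $S_h$ be the set of points*

$$x(k)=d^{-1/2}\big(k_1h^{1-\kappa_1},\dots,k_dh^{1-\kappa_d}\big),\qquad k\in\mathbb Z^d,\quad0\le k_j\le h^{-\kappa_j}/4 .$$

*Let $q_h(x)=\sum_jh^{2\kappa_j-1}x_j^2$, and let $\ell_x$ be the affine function tangent to $q_h$ at $x$. Then:*

*(a) $S_h$ is an $(s,2^d)$-set, and $\#S_h\ge4^{-d}h^{-\gamma}$.*

*(b) On $\operatorname{co}S_h$ we have $|\nabla q_h|\le1/2$ and $0\le q_h\le1/16$. Moreover $q_h(y)-\ell_x(y)\ge h/d$ for distinct $x,y\in S_h$.*

*(c) If an affine function $\ell$ satisfies $\ell\le q_h$ on $S_h$, then $q_h-\ell\le h/(2d)$ at no more than $2^d$ points of $S_h$.*

*(d) If $s$ is an integer and $h$ is small, then $S_h$ lies in the graph of a $C$-Lipschitz map over an $s$-dimensional subspace.*

**Proof** (a) The count is immediate, and $S_h\subseteq\frac14\mathbb B$ because $\kappa_j\le1/2$. Write $r=h^{1-t}$ with $t\le1$. The $j$-th coordinate takes at most $2h^{-\kappa_j}$ values, all in an interval of length $d^{-1/2}h^{1-2\kappa_j}$. These values are covered by $2h^{-n_j}$ intervals of length $d^{-1/2}r$, where $n_j=\min\{\kappa_j,(2\kappa_j-t)_+\}$.

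Let $l$ be the number of indices $j\in\{1,\dots,d\}$ with $2\kappa_j>t$. Then

$$\sum_{j=1}^dn_j=E(l)-\int_{-\infty}^l(t-E')_+\le E(l)-\int_{l-s}^l(t-E')=2E(l)-E(l-s)-st=s(1-t).$$

Hence $N(S_h,r)\le2^dr^{-s}$.

(b) The $j$-th component of $\nabla q_h(x(k))$ is $2d^{-1/2}k_jh^{\kappa_j}\le d^{-1/2}/2$. Also $q_h(x(k))=h|k|^2/d$, and $(q_h-\ell_{x(k)})(x(k'))=h|k-k'|^2/d$.

(c) Up to an additive constant, $(d/h)(q_h-\ell)(x(k))$ equals $\sum_j(k_j-b_j)^2$ for some $b\in\mathbb R^d$. At a point as in (c), each term is within $1/2$ of its minimum over the allowed values of $k_j$. Each term has second difference $2$, so this holds for at most two values of $k_j$.

(d) Group the coordinates into consecutive blocks $z_1,z_2,\dots\in\mathbb R^s$, completing the last block with zeros. Put $a_i=d^{-1/2}h^{1-2^{-i}}$. The entries of $z_i$ are multiples of $a_i$ in $[0,a_{i-1}/4]$. For small $h$, each of the relevant ratios $a_{i+1}/a_i$ is at most $1/2$.

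Let $\pi(x)=\sum_iz_i$. If $x,y\in S_h$ first differ in block $i$, the later blocks contribute at most $a_i/2$ to $|\pi(x-y)|_\infty$. Thus $|\pi(x-y)|_\infty\ge\frac12|x-y|_\infty$. So $S_h$ is a $C$-Lipschitz graph over a subset of $(\ker\pi)^\perp$, and this graph can be extended. $\square$

## 3 Convex functions on sets of dimension $s$

In this section $u:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. For $0<h<1$, put

$$\Delta_h(x,z)=\frac{u(x+z)+u(x-z)-2u(x)}{h}+|z|^2 .$$

This function is convex in $z$ and vanishes at $z=0$. We first replace its sublevel sets by a slowly varying field of ellipsoids.

**Lemma 3** *There is $\delta\in(0,1)$, depending only on $d$, with the following property. For all $u$ and $h$ there is a smooth function $W:\mathbb R^d\to\mathbb R$ with positive definite Hessian such that the norms $\|z\|_x=\langle\nabla^2W(x)z,z\rangle^{1/2}$ satisfy:*

*(i) $|\nabla W(x)-x|\le1/h$ for all $x$;*

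*(ii) if $\|y-x\|_x\le\delta$, then $\frac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x$;*

*(iii) $\|z\|_x\le\delta\ \Longrightarrow\ \Delta_h(x,z)\le1\ \Longrightarrow\ \|z\|_x\le1/\delta$.*

**Proof** Set $U(x)=u(x)/h+|x|^2/2$ and

$$\Lambda(\xi)=\log\int_{\mathbb R^d}e^{\langle\xi,x\rangle-U(x)}\,dx .$$

Let $\mu_\xi$ be the probability measure with density $e^{\langle\xi,\cdot\rangle-U-\Lambda(\xi)}$. The first three derivatives of $\Lambda$ at $\xi$ are the mean, the covariance and the third central moment of $\mu_\xi$.

Integration by parts gives $\int\nabla U\,d\mu_\xi=\xi$, and hence $|\xi-\nabla\Lambda(\xi)|\le1/h$. Thus $\Lambda$ is strongly coercive and has positive definite Hessian, so $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^d$. Take $W=\Lambda^*$. Then $\nabla W=(\nabla\Lambda)^{-1}$, which proves (i).

Fix $x=\nabla\Lambda(\xi)$ and put $\Sigma=\nabla^2\Lambda(\xi)=(\nabla^2W(x))^{-1}$. Let $\rho$ be the density of the image of $\mu_\xi$ under $y\mapsto\Sigma^{-1/2}(y-x)$. It is log-concave, with mean zero and identity covariance. By [13, Theorem 5.14], every such density satisfies $\rho\le C_0$ everywhere and $\rho\ge c_0$ on $c_0\mathbb B$, with positive constants depending only on $d$.

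The convex set $\{\rho\ge c_0/2\}$ contains $c_0\mathbb B$ and has volume at most $2/c_0$. It therefore lies in a ball of radius depending only on $d$. Log-concavity along rays now gives

$$\rho(w)\le Ce^{-c|w|}.\tag{5}$$

For $w=\Sigma^{-1/2}z$ we have $|w|=\|z\|_x$ and

$$\Delta_h(x,z)=\log\frac{\rho(0)^2}{\rho(w)\rho(-w)} .$$

The right side is at most $C$ when $|w|\le c_0$. By convexity, it is at most $1$ when $|w|\le\delta$, for $\delta$ small enough. By (5), it exceeds $1$ when $|w|$ is large. This proves (iii).

Differentiating $\nabla^2W=(\nabla^2\Lambda\circ\nabla W)^{-1}$ and using (5), we get

$$|D^3W(x)[z,z,v]|=\big|D^3\Lambda(\xi)[\Sigma^{-1}z,\Sigma^{-1}z,\Sigma^{-1}v]\big|\le2M\|z\|_x^2\|v\|_x ,$$

where $M$ depends only on $d$. We conclude by the usual argument for self-concordant functions [14]. Along $x_t=x+tv$,

$$\Big|\frac{d}{dt}\log\|z\|_{x_t}\Big|\le M\|v\|_{x_t}.$$

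Suppose $\|v\|_x\le\delta\le1/(4M)$. The choice $z=v$ gives $\|v\|_{x_t}\le2\delta$ for $0\le t\le1$. For general $z$, the logarithm therefore changes by at most $1/2$ on $[0,1]$. This proves (ii). $\square$

If $x^*\in\partial u(x)$, then $u(x-z)-u(x)\ge-\langle x^*,z\rangle$. So (iii) implies

$$0\le u(y)-u(x)-\langle x^*,y-x\rangle\le h\qquad\text{whenever }\|y-x\|_x\le\delta .\tag{6}$$

The next lemma assigns a counting scale to every shape of ellipsoid. For $l\in\{0,\dots,d\}$, let $t_l\in(0,1]$ be the left derivative of $E$ at $l-s$.

**Lemma 4** *For all real numbers $\alpha_1\ge\dots\ge\alpha_d$, there is $l\in\{0,\dots,d\}$ such that*

$$s(1-t_l)+\sum_{j\le l}(t_l-\alpha_j)_++\sum_{j>l}\alpha_j\le\gamma .\tag{7}$$

**Proof** Choose $l$ maximizing $\sum_{j=1}^l(\alpha_j-\kappa_j)$, and write $t=t_l$. Maximality gives

$$\sum_{j>l}\alpha_j\le\gamma-E(l),\qquad\sum_{i<j\le l}\alpha_j\ge E(l)-E(i)\quad(0\le i\le l).$$

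Since the $\alpha_j$ are ordered, there is $i\in\{0,\dots,l\}$ with

$$\sum_{j\le l}(t-\alpha_j)_+=\sum_{i<j\le l}(t-\alpha_j)\le t(l-i)-E(l)+E(i).$$

By concavity, $E(i)\le E(l-s)+t(i-l+s)$. The left side of (7) is therefore at most $\gamma+s+E(l-s)-2E(l)$, which equals $\gamma$ by (4). $\square$

**Proposition 5** *Let $S$ be an $(s,A)$-set. There is $X\subseteq S$ with $\#X\le CAh^{-\gamma}$ such that every $y\in S$ satisfies $\|y-x\|_x\le\delta/2$ for some $x\in X$.*

**Proof** Put $\mathcal E(x)=\{y:\|y-x\|_x\le\delta/10\}$. Let $X\subseteq S$ be a finite set for which the ellipsoids $\mathcal E(x)$ are pairwise disjoint. We claim that $\#X\le CAh^{-\gamma}$.

For $x\in X$, write the eigenvalues of $\nabla^2W(x)$ as $a_j^{-2}$, with $a_1\ge\dots\ge a_d>0$. Define $\alpha_j$ by $a_j=h^{1-\alpha_j}$. Then $\alpha_1\ge\dots\ge\alpha_d$, and we assign to $x$ an index $l$ given by Lemma 4. It suffices to count the points that share the same $l$.

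Fix $l$, and put $t=t_l$ and $r=h^{1-t}\le1$. Consider the map

$$\Psi(y)=y+rh\nabla W(y).$$

It is smooth, and it is injective because $W$ is convex. By Lemma 3(i), $|h\nabla W|\le3$ on $S+r\mathbb B\subseteq2\mathbb B$. Hence $\Psi(S+r\mathbb B)\subseteq S+4r\mathbb B$, and

$$\int_{S+r\mathbb B}\det(I+rh\nabla^2W)\le\operatorname{vol}(S+4r\mathbb B)\le CAr^{d-s}.\tag{8}$$

Let $x$ have index $l$. The set $\mathcal E(x)\cap(x+r\mathbb B)$ contains an ellipsoid with semi-axes $\frac\delta{10}\min\{a_j,r\}$. On this set $\nabla^2W\ge\frac14\nabla^2W(x)$, by Lemma 3(ii). Its contribution to the integral in (8) is therefore at least

$$c\,r^d\prod_{j=1}^db_j,\qquad b_j=\min\Big\{\frac{a_j}r,1\Big\}\Big(1+\frac{rh}{a_j^2}\Big).$$

We have two lower bounds on $b_j$. First, $b_j\ge\min\{a_j/r,1\}=h^{(t-\alpha_j)_+}$. Second, $b_j\ge h^{\alpha_j}$. Indeed, if $a_j\le r$ then $b_j\ge h/a_j=h^{\alpha_j}$, while if $a_j>r$ then $\alpha_j>t>0$ and $b_j\ge1$.

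Use the first bound for $j\le l$ and the second for $j>l$. By (7),

$$\prod_{j=1}^db_j\ge h^{\gamma-s(1-t)}=h^\gamma r^{-s}.$$

Each point of index $l$ thus contributes at least $c\,r^{d-s}h^\gamma$ to (8). The contributions come from disjoint sets, so the claim follows.

We may now take $X$ maximal. For $y\in S$, the ellipsoid $\mathcal E(y)$ meets some $\mathcal E(x)$ with $x\in X$. Applying Lemma 3(ii) twice, through a common point, gives $\|\cdot\|_x\le4\|\cdot\|_y$. Hence $\|y-x\|_x\le\delta/10+4\delta/10=\delta/2$. $\square$

We can now prove the main result.

**Theorem 6** *Let $u:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, let $S$ be an $(s,A)$-set, and let $0<\varepsilon\le1$. There is $X\subseteq S$ with*

$$\#X\le CA\,\varepsilon^{-\gamma(s,d)}$$

*such that for every $y\in S$ some $x\in X$ satisfies*

$$\langle y^*-x^*,y-x\rangle\le\varepsilon\qquad\text{for all }x^*\in\partial u(x),\ y^*\in\partial u(y).\tag{9}$$

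*In particular, $u$ is approximated within $\varepsilon$ on $S$ by a maximum of $\#X$ affine minorants.*

*Conversely, for every small $\varepsilon$ there are such a function $u$ and an $(s,2^d)$-set $S$ for which this approximation requires at least $c\,\varepsilon^{-\gamma}$ affine minorants. If $s$ is an integer, $S$ can be taken inside an $s$-dimensional $C$-Lipschitz graph.*

**Proof** Apply Proposition 5 with $h=\varepsilon/2$. If $\|y-x\|_x\le\delta/2$, then $\|x-y\|_y\le\delta$. So (6) holds at $x$, and it also holds with $x$ and $y$ exchanged. Adding the two inequalities gives (9). The approximation statement follows from (6).

For the converse, take $S=S_h$ with $h=2d\varepsilon$, and $u=\max_{x\in S_h}\ell_x$. Then $u$ is $1$-Lipschitz and equals $q_h$ on $S_h$. Apply (a), (c) and (d) of Example 2. $\square$

The same ellipsoids give the exact order of the metric entropy. Let $\mathcal C$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$ with $|u(0)|\le1$. Let $H(S,\varepsilon)$ be the logarithm of the least number of classes in a partition of $\mathcal C$ such that $\sup_S|u-v|\le\varepsilon$ for any two functions $u,v$ in the same class.

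**Theorem 7** *For every $(s,A)$-set $S$ and every $0<\varepsilon\le1$, we have $H(S,\varepsilon)\le CA\,\varepsilon^{-\gamma}$. For every small $\varepsilon$, some $(s,2^d)$-set satisfies $H(S,\varepsilon)\ge c\,\varepsilon^{-\gamma}$.*

**Proof** For the lower bound, take $h=2d\varepsilon$. For $\sigma\in\{0,1\}^{S_h}$, put $u_\sigma=\max_{x\in S_h}(\ell_x+\sigma_xh/d)$. Since $\ell_x(0)=-q_h(x)$, Example 2(b) shows that $u_\sigma\in\mathcal C$ and that $u_\sigma(x)=q_h(x)+2\varepsilon\sigma_x$ on $S_h$. These $2^{\#S_h}$ functions lie in distinct classes.

For the upper bound, we encode each $u\in\mathcal C$ by a labelled tree. Let $K\ge1$ be the least integer with $2^{1-K}\le\varepsilon$. For $1\le k\le K$, let $W_k$, $\|\cdot\|_{k,x}$ and $X_k$ be given by Lemma 3 and Proposition 5 with $h=2^{-k}$.

The vertices of the tree are a root and the pairs $(k,x)$ with $x\in X_k$. The root is the parent of the vertices of level $1$. The parent of $(k+1,y)$ is a vertex $(k,x)$ with $\|y-x\|_{k,x}\le\delta/2$. The tree has at most $CA\,2^{K\gamma}$ vertices.

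For a vertex $(k,x)$, choose $x^*\in\partial u(x)$ and put $R=(\nabla^2W_k(x))^{-1/2}$. Attach to it the affine bijection of $\mathbb R^d\times\mathbb R$

$$g_{k,x}(z,\tau)=\big(x+Rz,\ u(x)+\langle x^*,Rz\rangle+2^{-k}\tau\big).$$

Attach the identity to the root. By (6),

$$\text{if }|z|\le\delta,\text{ then }g_{k,x}(z,\tau)\text{ lies on the graph of }u\text{ for some }\tau\in[0,1].\tag{10}$$

*Step 1: if $g$ and $g'$ are attached to a parent and its child, then $g^{-1}g'$ lies in a compact subset $\mathcal K$ of the affine group that depends only on $d$.*

We have $\Delta_h\le\Delta_{h/2}\le2\Delta_h$. By convexity and Lemma 3(iii), the norms $\|\cdot\|_{k,y}$ and $\|\cdot\|_{k+1,y}$ are thus equivalent, with constants depending only on $d$. Let $(k,x)$ be the parent of $(k+1,y)$. Let $R,R'$ be their matrices, and let $\ell,\ell'$ be the chosen affine minorants of $u$ at $x$ and $y$. Then

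$$g^{-1}g'(z,\tau)=\Big(R^{-1}(y-x)+R^{-1}R'z,\ \ 2^k(\ell'-\ell)(y+R'z)+\frac\tau2\Big).$$

We have $|R^{-1}(y-x)|\le\delta/2$. By Lemma 3(ii) and the equivalence of norms, $R^{-1}R'$ and its inverse are bounded. For $|z|\le c$, inequality (6) applies to both $\ell$ and $\ell'$ at $y+R'z$, so $2^k|\ell'-\ell|\le1$ there. All the coefficients are therefore bounded, and the determinant is bounded away from zero.

At level $1$ we have $|z|^2\le\Delta_{1/2}(x,z)\le4|z|+|z|^2$, so $R$ and $R^{-1}$ are bounded. So are $x$, $x^*$ and $u(x)$. This completes Step 1.

*Step 2: labelling.* Choose a compact neighbourhood $V$ of the identity such that every element of $V^{-1}V$ moves each point of $\mathbb B\times[0,1]$ by at most $\delta/2$. By compactness, there is a finite set $F$ of affine bijections with $V\mathcal K\subseteq FV$.

We label the edges by elements of $F$, starting from the root. We require that $g\in\widehat gV$ at each vertex, where $\widehat g$ is the product of the labels along the path from the root. This is possible by induction, since for a child $g'\in\widehat gV\mathcal K\subseteq\widehat gFV$.

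Order the children of each vertex arbitrarily. There are at most $4^n$ ordered rooted trees with $n$ edges. So at most $\exp(CA\,\varepsilon^{-\gamma})$ labelled trees can occur.

*Step 3: decoding.* Suppose that $u$ and $v$ have the same labelled tree, and let $y\in S$. By Proposition 5 and (10), there is a vertex of level $K$ whose map $g$ for $u$ satisfies $(y,u(y))=g(z,\tau)$, with $|z|\le\delta/2$ and $\tau\in[0,1]$.

Let $\tilde g$ be the map for $v$ at the same vertex. Since $\tilde g^{-1}g\in V^{-1}V$, we have $(y,u(y))=\tilde g(z',\tau')$ with $|z'|\le\delta$ and $\tau'\in[-1,2]$. By (10) applied to $v$, we also have $(y,v(y))=\tilde g(z',\tau'')$ with $\tau''\in[0,1]$. Therefore $|u(y)-v(y)|=2^{-K}|\tau'-\tau''|\le\varepsilon$. $\square$

## 4 Epi-pointed functions

A proper lsc function $f$ is *epi-pointed* if $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$. Fix a closed ball in this interior. On that ball the supremum defining $f^*$ is attained, and the maximizers form a bounded set, since they are subgradients of $f^*$. After adding a linear function and rescaling, we may assume that

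$$\mathbb B\subseteq\operatorname{int}(\operatorname{dom}f^*),\qquad S_f:=\{x:\partial f(x)\cap\mathbb B\ne\emptyset\}\subseteq\mathbb B.\tag{11}$$

Put $\Gamma_f=\{(x,x^*)\in\partial f:x^*\in\mathbb B\}$. Every slope in $\mathbb B$ occurs in $\Gamma_f$. The function

$$u(x)=\max_{x^*\in\mathbb B}\{\langle x^*,x\rangle-f^*(x^*)\}$$

is convex and $1$-Lipschitz, and $\Gamma_f\subseteq\partial u$.

Suppose that $S_f$ is an $(s,A)$-set. Apply Theorem 6, and choose one pair of $\Gamma_f$ over each point of $X$. For $0<\varepsilon\le1$ we obtain a set $P_\varepsilon\subseteq\Gamma_f$ with

$$\#P_\varepsilon\le CA\,\varepsilon^{-\gamma},\qquad\min_{p\in P_\varepsilon}\omega(p,p')\le\varepsilon\quad\text{for all }p'\in\Gamma_f.\tag{12}$$

To answer $(\mathcal Q)$, we must also connect these pairs by chains, because the values of $f$ at them are not part of the data.

**Theorem 8** *Let $f$ satisfy (11), and suppose that $S_f$ is an $(s,A)$-set. Let $p_0\in\Gamma_f$ and $0<\varepsilon\le1/2$. There is a set $T\subseteq\Gamma_f$ containing $p_0$ such that*

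$$0\le f-f_T\le\varepsilon\ \text{ on }S_f,\qquad0\le f^*-\varphi_T\le\varepsilon\ \text{ on }\mathbb B,\tag{13}$$

*and*

$$\#T\le CA\cdot\begin{cases}\varepsilon^{-\gamma}&\text{if }\gamma>1,\\ \varepsilon^{-1}\log^2(1/\varepsilon)&\text{if }\gamma=1,\\ \varepsilon^{-1}&\text{if }\gamma<1.\end{cases}$$

*Suppose that $s\ge1$. Then for every small $\varepsilon$ there are such $f$ and $p_0$, with $A=2^d$, for which (13) forces $\#T\ge c\,\varepsilon^{-\max\{1,\gamma\}}$.*

**Proof** Let $K$ be the least integer with $9\cdot2^{-K}\le\varepsilon$. Put $T_0=\{p_0\}$ and $T_k=P_{2^{-k}}$ for $1\le k\le K$. Since $\omega\le4$ on $\Gamma_f\times\Gamma_f$, each $p'\in T_k$ has a parent $p\in T_{k-1}$ with $\omega(p,p')\le2^{3-k}$.

Divide the segment joining the slopes of $p$ and $p'$ into $m_k$ equal parts. Over each interior division point, choose a pair of $\Gamma_f$. The slope increments along the resulting chain are all equal. So the sum of $\omega$ over its consecutive pairs telescopes to $\omega(p,p')/m_k$.

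Take

$$Z=\sum_{k=1}^K2^{k(\gamma-1)/2},\qquad w_k=\frac{2^{k(\gamma-1)/2}}Z,\qquad m_k=\Big\lceil\frac{2^{K-k}}{w_k}\Big\rceil .$$

Let $T$ be the union of all these chains. By (12), every pair of $\Gamma_f$ is reached from $p_0$ by a chain in $T$ followed by one last step, with total $\omega$ at most

$$\sum_{k=1}^K\frac{2^{3-k}}{m_k}+2^{-K}\le9\cdot2^{-K}\le\varepsilon .$$

Together with (2) and (3), this proves (13). Moreover,

$$\#T\le1+CA\sum_{k=1}^K2^{k\gamma}m_k\le CA\,2^KZ^2 ,$$

which gives the three stated bounds.

For the lower bound, first let $f=q_h$ on $S_h$ and $f=+\infty$ elsewhere, with $h=2d\varepsilon$. Then $S_f=S_h$. Since $f_T$ is a maximum of at most $\#T$ affine minorants of $f$, Example 2(c) gives $\#T\ge c\,\varepsilon^{-\gamma}$.

Next, let $f(x)=|x|^2/2$ on the segment $[0,e_1]$ and $f=+\infty$ elsewhere, with $p_0=(0,0)$. This segment is an $(s,2)$-set when $s\ge1$. For $(x,x^*)\in\partial f$ we have $D(y,x^*)\ge|y-x|^2/2$. In (3) it suffices to consider chains without repeated pairs, and these have at most $\#T$ steps. The Cauchy–Schwarz inequality gives $f(e_1)-f_T(e_1)\ge1/(2\,\#T)$. Hence $\#T\ge1/(2\varepsilon)$. $\square$

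Corollary 7 of [3] says that epi-pointed functions with the same subdifferential have the same closed convex hull, up to a constant. We obtain a finite version, expressed through the conjugates.

**Corollary 9** *Let $f$ and $T$ be as in the first part of Theorem 8. Let $g$ be a proper lsc function satisfying (11), with $S_g\subseteq S_f$ and $T\subseteq\partial g$. Then $g^*-f^*$ is within $\varepsilon$ of a constant on $\mathbb B$.*

**Proof** Add a constant to $g$ so that $g(x_0)=f(x_0)$. Then $f_T$ and $\varphi_T$ are the same for $f$ and for $g$. So $g^*\ge\varphi_T\ge f^*-\varepsilon$ on $\mathbb B$, and $g\ge f_T\ge f-\varepsilon$ on $S_f$. For slopes in $\mathbb B$, the supremum defining $g^*$ is attained in $S_f$. Hence $g^*\le f^*+\varepsilon$ on $\mathbb B$. $\square$

Finally, we give the geometric form of Theorem 6.

**Corollary 10** *Let $Y\subseteq\mathbb R^{d+1}$ be a compact $(s,A)$-set, with $0<s\le d$, and let $0<\varepsilon\le1$. There is $Y'\subseteq Y$ with $\#Y'\le CA\,\varepsilon^{-\gamma(s,d)}$ such that $\operatorname{co}Y'$ is within Hausdorff distance $\varepsilon$ of $\operatorname{co}Y$.*

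*For every small $\varepsilon$, there is an $(s,8^d)$-set $Y$ such that every polytope within distance $\varepsilon$ of $\operatorname{co}Y$ has at least $c\,\varepsilon^{-\gamma}$ vertices.*

*For convex hulls of curves of length at most one in $\mathbb R^{d+1}$, the worst-case number of vertices has exact order $\varepsilon^{-(1-2^{-d})}$.*

**Proof** Denote by $\sigma_Y$ the support function of $Y$. Put

$$f(x)=d^{-1/2}\inf\{\tau:(x,\tau)\in Y\}.$$

This function satisfies (11). The set $S_f$ lies in a projection of $Y$, so it is an $(s,A)$-set. Also $\sqrt d\,f^*(y^*)=\sigma_Y(\sqrt d\,y^*,-1)$.

By (12) and (2), for every $y^*\in\mathbb B$ some $(x,x^*)\in P_{\varepsilon/\sqrt d}$ satisfies $D(x,y^*)\le\varepsilon/\sqrt d$. The corresponding points $(x,\sqrt d\,f(x))\in Y$ therefore realize $\sigma_Y$ within $\varepsilon$ on the face $[-1,1]^d\times\{-1\}$ of the cube. Repeat this for each of the $2(d+1)$ faces, and let $Y'$ be the set of all points obtained. Vectors on these faces have norm at least one. So $\sigma_Y-\sigma_{Y'}\le\varepsilon$ on the unit sphere, which proves the upper bound.

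For the lower bound, take $h=9d\varepsilon$ and $Y=\{(x,q_h(x)):x\in S_h\}$. This is an $(s,8^d)$-set, by (a) and (b) of Example 2. Let $P$ be a polytope within distance $\varepsilon$ of $\operatorname{co}Y$. For each vertex $w$ of $P$, fix a convex combination $\sum_x\lambda_x(w)(x,q_h(x))$ within $\varepsilon$ of $w$.

Given $x\in S_h$, put $\nu=(\nabla q_h(x),-1)$, so that $|\nu|\le2$. Some vertex $w$ satisfies $\langle\nu,w\rangle\ge\sigma_Y(\nu)-2\varepsilon$. Example 2(b) then yields $(1-\lambda_x(w))h/d\le4\varepsilon$, so $\lambda_x(w)>1/2$. Distinct points $x$ thus require distinct vertices.

A curve of length at most one is, after translation, a $(1,2)$-set. Conversely, when $s=1$, Example 2(d) shows that the points of $Y$ can be joined by a polygonal line of length at most $C$. This line has the same convex hull as $Y$, and it remains to rescale. $\square$

**Remark** The extremal sets above depend on $\varepsilon$, but a single set attains the exponent of Corollary 10 along a sequence of values of $\varepsilon$. Put $h_k=2^{-k^2}$, $b_k=2^{-k}e_1$ and $\eta_k=2^{-k}/100$ for $k\ge1$. Define $f(0)=0$ and

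$$f(b_k+\eta_kx)=\tfrac12|b_k|^2+\eta_k\langle b_k,x\rangle+\eta_k^2\,q_{h_k}(x),\qquad x\in S_{h_k}.$$

The graph of $f$ is a compact $(s,C)$-set, because $\sum_k\eta_k^s<\infty$. Replacing $q_{h_k}$ by one of its tangents $\ell_x$ gives an affine function $L$ that touches $f$ at $b_k+\eta_kx$. At the other points of the same copy, $f-L\ge\eta_k^2h_k/d$.

Now let $z$ belong to the $j$-th copy with $j\ne k$, or let $z=0$ and put $\eta_j=0$. Then $|z-b_k|\ge49\max\{\eta_j,\eta_k\}$, and

$$f(z)-L(z)\ge\tfrac12|z-b_k|\big(|z-b_k|-\eta_k\big)-\eta_j^2\ge\eta_k^2 .$$

The preceding proof therefore applies with $\varepsilon_k=\eta_k^2h_k/(9d)$. It shows that at least $\#S_{h_k}\ge\varepsilon_k^{-\gamma+o(1)}$ vertices are needed.

Three questions are not settled here. We do not prove that the logarithm in Theorem 8 is necessary when $\gamma=1$, and we make no optimality claim in that theorem for $s<1$. Moreover, (13) controls $f_T$ only on the contact set. Approximating $\overline{\mathrm{co}}\,f$ from below at the other points amounts to counting facets instead of vertices, and we do not determine the corresponding exponent.
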